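# How Many Pre-Treatment Periods Do Anticipation Bounds Need? Lower and Upper Bounds for Factor Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gong (2021) bounds a difference-in-differences treatment effect by assuming that at most a share $\pi<1$ of treated units anticipate, and that their response is no larger than the effect itself. One pre-treatment period then gives finite bounds. I determine how far this result extends to the $r$-factor model behind synthetic control. I assume non-anticipating controls, unrestricted loadings, one post-treatment period, and the same $\pi$ in each of $T$ pre-treatment periods. If the factors are exchangeable over time, the largest possible probability of an unbounded identified set is exactly $\min\{1,N/(T+1)\}$. Here $N$ is the largest order of a matrix with rank at most $r$, unit diagonal, and other entries in $[-\pi,\pi]$. For every fixed $\pi>0$, the required history is therefore exponential in $r$. If instead the increments of the factors are exchangeable and $\pi\le 1/2$, the worst-case probability is $\min\{1,(r+\pi^2r^2)/T\}$ up to absolute constants. If anticipation is also monotone over time, order $r$ periods suffice in both cases for fixed $\pi$.

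## 1 Introduction

This paper asks how far bounds that allow for anticipation can be carried beyond parallel trends. Gong (2021) restricts anticipation in two ways: at most a share $\pi$ of the treated group anticipates, and the anticipatory effect does not exceed the treatment effect in magnitude. With a difference-in-differences (DID) estimand $m$, the treatment effect then lies between $m/(1+\pi)$ and $m/(1-\pi)$. No period has to be free of anticipation. For every $\pi<1$, a single pre-treatment period bounds the effect and identifies its sign.

That paper closes by proposing an extension to synthetic control and a comparison with DID. The extension matters because synthetic control is often applied to reforms that were debated for years before they took effect. A researcher who drops parallel trends must learn the treated group's exposure to common shocks from its pre-treatment outcomes. Those are the outcomes that anticipation distorts.

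I show that the extension has a price, and I measure it in pre-treatment periods. In a model with $r$ factors, Gong's interval holds with $\pi$ replaced by $\pi W$, where $W$ measures how far the post-treatment factors extrapolate from the earlier ones. The identified set is unbounded when $\pi W\ge1$, and it contains effects of both signs when $\pi W>1$. The question is how long a history makes this failure unlikely.

The table gives the worst-case order in $r$ of the history needed to hold the probability of an unbounded set below 5%. It assumes a fixed $\pi$, unrestricted loadings, controls that do not anticipate, and one post-treatment period.

| Restriction on anticipation | Exchangeable factors | Exchangeable increments |
|---|---|---|
| No anticipation | $r$ | $r$ |
| Gong's restrictions, same $\pi$ in each period | $e^{\Theta(r)}$ | $r^2$ |
| The same, and monotone over time | $r$ | $r$ |

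The middle row contains the two main results. For exchangeable factors, Theorem 2 gives the worst-case probability exactly, for every $r$, $T$ and $\pi$, in terms of the approximate rank of the identity matrix. For random walks and other factors with exchangeable increments, Theorem 3 gives it up to absolute constants when $\pi\le1/2$, without moment conditions. Both results concern identification, so no estimator or cross-sectional sample size can overcome the lower bounds.

This paper belongs to the literature on anticipation in program evaluation (Malani and Reif, 2015; Augustin, Gutknecht and Liu, 2025). The usual remedy assumes that anticipation starts at a known date; see Callaway and Sant'Anna (2021) for DID and Abadie (2021) for synthetic control. After Gong (2021), the closest work is Fenaroli (2026), who combines a bound on anticipation proportional to the treatment effect with a relative-magnitude bound on violations of parallel trends. Those bounds are finite under a nonzero-denominator condition, which plays the role that $\pi W<1$ plays here.

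The paper also relates to work on factor models and synthetic control (Abadie, Diamond and Hainmueller, 2010; Ferman and Pinto, 2021). Weights on time periods appear in Arkhangelsky et al. (2021). Spruk (2026) converts pre-treatment misfit into post-treatment bias through a least-squares leverage, of which $W$ is an $\ell_1$ analogue. I know of no earlier result on the length of history that restrictions of Gong's type require.

Several tools come from elsewhere. The leave-one-out count behind Theorem 2 goes back to Efron (1965). The rank estimates in Proposition 1 are known (Welch, 1974; Alon, 2009), as is the Gaussian geometry behind Proposition 2 (Gluskin, 1989). The upper bound in Theorem 3 uses a matrix potential in the spirit of Batson, Spielman and Srivastava (2012) and Srivastava and Vershynin (2013). Its lower bound uses ideas from Gluskin (1989) and Rothvoss (2017). Eldan (2014) and Tikhomirov and Youssef (2017) study a related question, namely when the convex hull of a high-dimensional walk absorbs its starting point.

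Section 2 sets up the model. Section 3 states the main results, Section 4 draws their consequences for inference, and Section 5 gives an example. Section 6 considers other assumptions, and Section 7 concludes. Proofs are in the appendix.

## 2 Setup and Assumptions

### 2.1 The Basic Factor Model

There are periods $t=1,\dots,T+1$. Units with $D_i=1$ are treated in period $T+1$. The other units are never treated and do not anticipate. Let $Y_{it}$ be the observed outcome, and let $Y_{it}(0)$ be the outcome with neither treatment nor anticipation. Outcomes are integrable and their support is unrestricted. The parameter of interest is
$$\mu=\mathbb E[Y_{i,T+1}-Y_{i,T+1}(0)\mid D_i=1].$$

**Assumption 2.1 (Factor Structure).** There are $\delta_t\in\mathbb R$ and $f_t\in\mathbb R^r$, known from the control population, and an unknown, unrestricted $\lambda\in\mathbb R^r$ such that
$$\mathbb E[Y_{it}(0)\mid D_i=1]=\delta_t+\lambda'f_t\qquad\text{for all }t.$$

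Parallel trends is the case $r=1$ and $f_t=1$. For synthetic control, suppose group means follow a linear model with time effects and $r$ factors, and that $r+1$ control groups have affinely independent loadings. Take $\delta_t$ to be the mean of one control group, and let $f_t$ collect the differences between the other $r$ groups and that one. Then $f_t$ is an invertible linear function of the factors, and $\lambda$ holds synthetic control weights that may be negative.

### 2.2 Adding Anticipation

In each period $s\le T$, a treated unit has an unobserved anticipation status $A_{is}\in\{0,1\}$. Define
$$h_s=\mathbb P[A_{is}=1\mid D_i=1],\qquad \tau_s=\mathbb E[Y_{is}-Y_{is}(0)\mid D_i=1,A_{is}=1],$$
with $\tau_s=0$ if $h_s=0$.

**Assumption 2.2 (Bounded Anticipation).** For each $s\le T$, $Y_{is}=Y_{is}(0)$ when $A_{is}=0$. Moreover, $h_s\le\pi$ and $|\tau_s|\le|\mu|$, where $\pi\in(0,1)$ is known.

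These are Gong's multi-period restrictions, imposed in every pre-treatment period with a common $\pi$. Section 6 considers a bound that declines with distance from the treatment date.

Write $y_t=\mathbb E[Y_{it}\mid D_i=1]-\delta_t$ and $\theta_s=h_s\tau_s$. The assumptions give
$$y_s=\lambda'f_s+\theta_s,\qquad |\theta_s|\le\pi|\mu|\quad(s\le T),\qquad y_{T+1}=\lambda'f_{T+1}+\mu.\tag{1}$$

Let $\mathcal M$ be the identified set for $\mu$ given the factor path. Below, the path is drawn at random, and I ask how often $\mathcal M$ is unbounded. The loading, the treatment effect and the anticipatory effects may depend on the path in any way.

## 3 Upper and Lower Bounds for the Required History

### 3.1 The Identified Set

Define
$$W=\min\Big\{\sum_{s\le T}|v_s|:\ \sum_{s\le T}v_sf_s=f_{T+1}\Big\},$$
with $W=\infty$ if no such weights exist. When $W$ is finite, fix a minimizer $v$ and put $m=y_{T+1}-\sum_s v_sy_s$. Call the pre-treatment fit *perfect* if $y_s=\lambda_0'f_s$ for some $\lambda_0$ and all $s\le T$. In that case $m=y_{T+1}-\lambda_0'f_{T+1}$, which is the synthetic control estimand.

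**Theorem 1.** *Under Assumptions 2.1 and 2.2:*

*(i) If $W<\infty$, then $\mathcal M\subseteq\{\mu:|\mu-m|\le\pi W|\mu|\}$, with equality when the fit is perfect.*

*(ii) $\mathcal M$ is bounded if and only if $\pi W<1$.*

*(iii) If $\pi W>1$, then $\mathcal M$ contains every number of sufficiently large absolute value.*

When $\pi W<1$, the set in (i) is the interval between $m/(1+\pi W)$ and $m/(1-\pi W)$. Under parallel trends $W=1$, which gives Gong's interval with the sign of anticipation left unrestricted. Parts (ii) and (iii) do not involve the treated group's outcomes. Neither a large estimate nor a good fit protects against the failure.

### 3.2 Exchangeable Factors

Let $p_{\rm lev}(r,T,\pi)$ be the supremum of $\mathbb P[\pi W\ge1]$ over all exchangeable distributions of $(f_1,\dots,f_{T+1})$. This class includes independent and identically distributed (i.i.d.) factors and allows some coordinates to be constant.

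Let $N(r,\pi)$ be the largest $n$ for which some real $n\times n$ matrix of rank at most $r$ has ones on the diagonal and all other entries in $[-\pi,\pi]$. The matrix need not be symmetric.

**Theorem 2.** *For all $r,T\ge1$ and $\pi\in(0,1)$,*
$$p_{\rm lev}(r,T,\pi)=\min\Big\{1,\frac{N(r,\pi)}{T+1}\Big\},$$
*and the supremum is attained. Some i.i.d. distribution attains at least $1/e$ times this value.*

To guarantee a failure probability of at most $\varepsilon<1$, exactly $\lceil N(r,\pi)/\varepsilon\rceil-1$ periods are necessary and sufficient. Without anticipation, identification fails only when $W=\infty$, and the same proof gives the formula with $r$ in place of $N(r,\pi)$. Thus $N(r,\pi)/r$ measures the cost of allowing for anticipation. The next proposition collects known estimates of $N$.

**Proposition 1.**

*(i) $N(r,\pi)\ge r$. If $\pi^2r<1$, then $N(r,\pi)\le r(1-\pi^2)/(1-\pi^2r)$.*

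*(ii) If $r\ge4$ is a power of four, then $N(r,r^{-1/2})\ge r(r/2+1)$.*

*(iii) For all $r$ and $\pi$,*
$$\tfrac12e^{\pi^2r/2}\le N(r,\pi)\le\Big(\frac{3-\pi}{1-\pi}\Big)^r.$$
*If $\pi\le1/4$, then also $N(r,\pi)\le\pi^{-2\lceil10\pi^2r\rceil}$.*

While $\pi\sqrt r$ stays below one by a fixed margin, anticipation costs only a constant factor. At $\pi\sqrt r=1$, the required history can already be quadratic in $r$. For fixed $\pi$, it is exponential.

The exponential requirement also holds for Gaussian factors.

**Proposition 2.** *Let the $f_t$ be i.i.d. centered Gaussian vectors with a nonsingular covariance matrix, and let $T=\lceil e^{\beta r}\rceil$ for a fixed $\beta>0$. As $r\to\infty$, $W\to(2\beta)^{-1/2}$ in probability. Hence, for fixed $\pi$, $\mathbb P[\pi W>1]\to1$ if $\beta<\pi^2/2$, and $\mathbb P[\pi W<1]\to1$ if $\beta>\pi^2/2$.*

### 3.3 Factors with Exchangeable Increments

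Many applications involve stochastic trends. Let $p_{\rm inc}(r,T,\pi)$ be the supremum of $\mathbb P[\pi W\ge1]$ over all distributions for which the increments $\xi_t=f_t-f_{t-1}$, $t=2,\dots,T+1$, are exchangeable. This class includes every random walk, whatever its starting point, drift, tails, or dependence across coordinates.

**Theorem 3.** *There are absolute constants $c,C>0$ such that, for all $r,T\ge1$ and $\pi\in(0,1)$,*
$$c\min\Big\{1,\frac{r+\pi^2r^2}{T}\Big\}\le p_{\rm inc}(r,T,\pi)\le\frac1T\Big(r+\frac{C\pi^2r^2}{(1-\pi)^2}\Big).$$
*The lower bound holds with i.i.d. increments.*

For $\pi\le1/2$, the required history is of order $(r+\pi^2r^2)/\varepsilon$ for all sufficiently small $\varepsilon$. Anticipation again starts to matter when $\pi$ is of order $r^{-1/2}$, but its cost is now polynomial. The constants from the proof are far apart, so the theorem should be read as a statement about orders.

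Trends help because anticipation restricts the level of the distortion, while shocks to a random walk accumulate. A combination of factors that stays in a narrow band must therefore have small increments. Lemma A.1 establishes this for all combinations at once, with no logarithmic loss.

## 4 Inference

In this section the factor path is held fixed, and units are sampled at random.

**Corollary 1.** *Suppose Assumptions 2.1 and 2.2 hold.*

*(i) Let a confidence set cover $\mu$ with probability at least $1-\alpha$ in every population satisfying the assumptions. If $\pi W\ge1$, it is unbounded with probability at least $1-\alpha$, at every sample size.*

*(ii) If $\pi W<1$ and a random interval $I$ covers $m$ with probability at least $1-\alpha$, then*
$$\{x/\kappa:\ x\in I,\ |\kappa-1|\le\pi W\}$$
*covers $\mathcal M$ with probability at least $1-\alpha$. It excludes zero exactly when $I$ does.*

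Part (i) follows the argument of Dufour (1997). It makes the lower bounds of Section 3 apply to every valid procedure. Part (ii) shows that, on the other side of the threshold, an ordinary test of $m=0$ is also a test of $\mu=0$.

## 5 Numerical Illustration

The failure can occur in small designs. Take $r=5$ and $T=19$. Let the factor path consist of the twenty vectors $e_j\pm e_k$, $j<k$, in any order, where $e_j$ is the $j$th coordinate vector. In each period, two of the five factors receive a unit shock.

Each vector is a signed sum of two others, so $W\le2$. Each has squared length two and inner product at most one in absolute value with every other, so $W\ge2$. Without anticipation, the effect is point identified for every ordering. With anticipation, a perfect fit and $m=1$, Theorem 1 gives the following sets.

| $\pi$ | Parallel trends ($W=1$) | Five factors ($W=2$) |
|---|---|---|
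| 0.4 | $[0.71,\ 1.67]$ | $[0.56,\ 5]$ |
| 0.5 | $[0.67,\ 2]$ | $[0.5,\ \infty)$ |
| 0.6 | $[0.63,\ 2.5]$ | $(-\infty,-5]\cup[0.45,\ \infty)$ |

Some worst cases can be evaluated exactly. There are 28 equiangular lines in $\mathbb R^7$ with cosine $1/3$ (Lemmens and Seidel, 1973), and they meet the bound in Proposition 1(i). So $N(7,1/3)=28$. With seven exchangeable factors, a 5% guarantee takes exactly 139 periods without anticipation and exactly 559 when a third of the treated units may anticipate.

## 6 Discussion

The lower bounds use anticipatory effects that rise and fall with aggregate conditions. Assumption 2.2 permits this. A researcher who can rule it out needs a much shorter history.

**Theorem 4.** *In addition to Assumptions 2.1 and 2.2, suppose $\theta_1,\dots,\theta_T$ is known to be a monotone sequence. If either the factors or their increments are exchangeable, the identified set is unbounded with probability at most $Cr/((1-\pi)^2T)$, where $C$ is an absolute constant.*

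The order $r/T$ cannot be improved for $T\ge r$, because $W=\infty$ can have probability of that order in either class.

Discounting, which Gong suggests for multi-period designs, has a similar effect. Suppose $h_s\le\omega^{T+1-s}$ for a known $\omega\in(0,1)$. Drop the last $k=\lceil\log(2r)/(2\log(1/\omega))\rceil$ pre-treatment periods, assuming $k<T$. The remaining shares are at most $(2r)^{-1/2}$. For exchangeable factors, Theorem 2 and Proposition 1(i) then bound the failure probability by $2r/(T-k+1)$.

Knowing the sign of anticipation does not remove the lower bounds when the model has a group fixed effect in addition to its $r$ factors. The proofs produce a path $g_t=u'f_t$ with $g_{T+1}=1$ and $|g_s|\le\rho$ for $s\le T$, for any chosen $\rho$ in place of $\pi$. With $\rho=\pi/(2-\pi)$, the path $(g_t+\rho)/(1+\rho)$ stays in $[0,\pi]$ before treatment. With $\rho=\pi/(2+\pi)$, the path $(g_t-\rho)/(1-\rho)$ stays in $[-\pi,0]$. Both equal one at $T+1$, so the lower bounds hold under either sign restriction with $\rho$ replacing $\pi$.

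Requiring nonnegative synthetic control weights bounds $\lambda$, and hence $\mu$, but need not recover the sign. Suppose $1/\pi<W<\infty$ and the fit is perfect at a $\lambda_0$ in the interior of the permitted set. The proof of Theorem 1 obtains the effect $m/(1-\pi W)$ by moving $\lambda_0$ a distance proportional to $|m|$. For all small $m\neq0$, this effect is feasible and its sign is opposite to that of $m$.

Finally, suppose $\mu$ is the average effect over a fixed number $H$ of post-treatment periods, and Assumption 2.2 refers to that average. Theorem 1 then holds with $y_{T+1}$ and $f_{T+1}$ replaced by their post-treatment averages. The threshold in Proposition 2 becomes $\beta=\pi^2/(2H)$.

## 7 Conclusion

Under parallel trends, Gong's restrictions bound the treatment effect with one pre-treatment period. In a factor model with unrestricted loadings and a fixed $\pi$ in every period, they can require exponentially many periods for exchangeable factors and quadratically many for random walks. Monotone anticipation restores a linear requirement.

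Two questions remain. For small fixed $\pi$, the exponents in Proposition 1(iii) differ by a factor of order $\log(1/\pi)$. I do not close this gap, and Theorem 2 shows that it is the same as the familiar gap for the approximate rank of the identity. It would also be useful to know how the requirement moves from exponential to quadratic as autoregressive factors approach a unit root.

## References

Abadie, A. (2021). Using synthetic controls: Feasibility, data requirements, and methodological aspects. *Journal of Economic Literature* 59.

Abadie, A., A. Diamond, and J. Hainmueller (2010). Synthetic control methods for comparative case studies. *Journal of the American Statistical Association* 105.

Alon, N. (2009). Perturbed identity matrices have high rank: Proof and applications. *Combinatorics, Probability and Computing* 18.

Arkhangelsky, D., S. Athey, D. Hirshberg, G. Imbens, and S. Wager (2021). Synthetic difference-in-differences. *American Economic Review* 111.

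Augustin, C., D. Gutknecht, and C. Liu (2025). Staggered adoption DiD designs with misclassification and anticipation. arXiv:2507.20415.

Batson, J., D. Spielman, and N. Srivastava (2012). Twice-Ramanujan sparsifiers. *SIAM Journal on Computing* 41.

Calderbank, A., P. Cameron, W. Kantor, and J. Seidel (1997). $\mathbb Z_4$-Kerdock codes, orthogonal spreads, and extremal Euclidean line-sets. *Proceedings of the London Mathematical Society* 75.

Callaway, B. and P. Sant'Anna (2021). Difference-in-differences with multiple time periods. *Journal of Econometrics* 225.

Dufour, J.-M. (1997). Some impossibility theorems in econometrics with applications to structural and dynamic models. *Econometrica* 65.

Efron, B. (1965). The convex hull of a random set of points. *Biometrika* 52.

Eldan, R. (2014). Extremal points of high-dimensional random walks and mixing times of a Brownian motion on the sphere. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques* 50.

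Fenaroli, G. (2026). A joint analysis of sensitivity to anticipation and parallel trends violations. arXiv:2603.00868.

Ferman, B. and C. Pinto (2021). Synthetic controls with imperfect pretreatment fit. *Quantitative Economics* 12.

Gluskin, E. (1989). Extremal properties of orthogonal parallelepipeds and their applications to the geometry of Banach spaces. *Mathematics of the USSR-Sbornik* 64.

Gong, A. (2021). Bounds for treatment effects in the presence of anticipatory behavior. arXiv:2111.06573.

Lemmens, P. and J. Seidel (1973). Equiangular lines. *Journal of Algebra* 24.

Malani, A. and J. Reif (2015). Interpreting pre-trends as anticipation. *Journal of Public Economics* 124.

Maurey, B. (1991). Some deviation inequalities. *Geometric and Functional Analysis* 1.

Rothvoss, T. (2017). Constructive discrepancy minimization for convex sets. *SIAM Journal on Computing* 46.

Šidák, Z. (1967). Rectangular confidence regions for the means of multivariate normal distributions. *Journal of the American Statistical Association* 62.

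Spruk, R. (2026). Synthetic control under out-of-span common shocks: Diagnosis, exposure balance and correction. arXiv:2610.05535.

Srivastava, N. and R. Vershynin (2013). Covariance estimation for distributions with $2+\varepsilon$ moments. *Annals of Probability* 41.

Tikhomirov, K. and P. Youssef (2017). When does a discrete-time random walk in $\mathbb R^n$ absorb the origin into its convex hull? *Annals of Probability* 45.

Welch, L. (1974). Lower bounds on the maximum cross correlation of signals. *IEEE Transactions on Information Theory* 20.

## A Appendix

Linear programming duality gives
$$W=\sup\{u'f_{T+1}:\ |u'f_s|\le1\text{ for all }s\le T\},\tag{2}$$
and the supremum is attained when it is finite. If $W=\infty$, some $u$ is orthogonal to $f_1,\dots,f_T$ but not to $f_{T+1}$. Therefore
$$\pi W\ge1\iff\text{some }u\text{ has }u'f_{T+1}=1\text{ and }|u'f_s|\le\pi\text{ for all }s\le T.\tag{3}$$

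### Proof of Theorem 1

First, $\mathcal M$ is exactly the set of $\mu$ for which (1) has a solution $(\lambda,\theta)$. Necessity was shown in Section 2. Conversely, take any solution. For each treated unit, draw an independent Bernoulli($\pi$) variable $A_i$ and set
$$A_{is}=A_i,\qquad Y_{is}(0)=Y_{is}-A_i\theta_s/\pi,\qquad Y_{i,T+1}(0)=Y_{i,T+1}-\mu.$$
The observed distribution is unchanged, both assumptions hold, and the treatment effect is $\mu$.

(i) Equation (1) gives $m=\mu-\sum_sv_s\theta_s$, so $|\mu-m|\le\pi W|\mu|$. Now suppose the fit is perfect and $\mu$ satisfies this inequality. Write $\mu-m=\kappa W\mu$ with $|\kappa|\le\pi$. Let $u$ attain (2), and put $\lambda=\lambda_0-\kappa\mu u$. Then $\theta_s=\kappa\mu\,u'f_s$ has absolute value at most $\pi|\mu|$, and $y_{T+1}-\lambda'f_{T+1}=m+\kappa\mu W=\mu$.

(ii) and (iii). If $\pi W<1$, part (i) shows that $\mathcal M$ is bounded. Otherwise, choose $u$ with $u'f_{T+1}=1$ and $|u'f_s|\le1/W\le\pi$. Take a solution of (1) and replace $\lambda$ by $\lambda-xu$. This replaces $\mu$ by $\mu+x$ and $\theta_s$ by $\theta_s+xu'f_s$. The result solves (1) whenever
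$$\pi|\mu|+|x|/W\le\pi|\mu+x|.$$
This holds for every $x$ with $x\mu\ge0$. If $1/W<\pi$, it also holds for every $x$ of sufficiently large absolute value. ∎

### Proof of Theorem 2

Call a period $t\le T+1$ *exposed* if some $u_t$ satisfies $u_t'f_t=1$ and $|u_t'f_s|\le\pi$ for all $s\ne t$. The matrix $(u_t'f_s)$, restricted to exposed periods, has rank at most $r$, unit diagonal, and other entries in $[-\pi,\pi]$. So at most $N=N(r,\pi)$ periods are exposed. By exchangeability, all periods are exposed with the same probability. By (3), $\mathbb P[\pi W\ge1]\le N/(T+1)$.

For the lower bound, write an extremal matrix as $(u_i'x_j)_{i,j\le N}$ with $u_i,x_j\in\mathbb R^r$, and let $n=\min\{N,T+1\}$. Arrange $x_1,\dots,x_n$ and $T+1-n$ zero vectors in uniformly random order. The last period is exposed whenever it receives one of the $x_j$. This has probability $n/(T+1)$.

For an i.i.d. example, put mass $1/(T+1)$ on each of $x_1,\dots,x_n$ and the remaining mass on zero. The last period is exposed if it receives an $x_j$ that has not appeared before. This has probability
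$$\frac n{T+1}\Big(1-\frac1{T+1}\Big)^T\ge\frac{n}{e(T+1)}.\qquad∎$$

### Proof of Proposition 1

Let $M$ be an $n\times n$ matrix as in the definition of $N(r,\pi)$.

(i) The identity matrix gives $N\ge r$. The trace of $M$ is at most the sum of its singular values, of which at most $r$ are nonzero. By Cauchy–Schwarz,
$$n^2\le r\sum_{i,j}M_{ij}^2\le r\big(n+n(n-1)\pi^2\big).$$
Rearranging gives the upper bound.

(ii) When $r\ge4$ is a power of four, $\mathbb R^r$ has $r/2+1$ orthonormal bases such that vectors from different bases have inner product $\pm r^{-1/2}$ (Calderbank et al., 1997). Take their Gram matrix.

(iii) Choose a maximal subset of $\{\pm r^{-1/2}\}^r$ with pairwise inner products in $[-\pi,\pi]$. By Hoeffding's inequality, each chosen vector rules out at most a fraction $2e^{-\pi^2r/2}$ of the cube, itself included. The Gram matrix gives the lower bound.

The rows of $M$ lie in a space of dimension at most $r$. In the maximum norm they have length one and are at least $1-\pi$ apart. Balls of radius $(1-\pi)/2$ around them have disjoint interiors and lie in the ball of radius $(3-\pi)/2$. Comparing volumes gives the first upper bound.

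For the second, put $k=\lceil10\pi^2r\rceil$. The matrix $(M_{ij}^k)$ has rank at most $d=\binom{r+k-1}{k}\le(e(1+r/k))^k$. If $\pi\le1/4$, then $d\pi^{2k}\le(e/16+e/10)^k\le1/2$. Part (i), applied to this matrix, gives $n\le2d\le\pi^{-2k}$. ∎

### Proof of Proposition 2

Invertible linear maps leave $W$ unchanged, so take the covariance to be the identity. Then $|f_{T+1}|/\sqrt r\to1$ in probability.

Fix $a>\sqrt{2\beta}$. The unit vector $u=f_{T+1}/|f_{T+1}|$ is independent of the earlier factors, so
$$\mathbb P\Big[\max_{s\le T}|u'f_s|>a\sqrt r\Big]\le Te^{-a^2r/2}\to0.$$
By (2), $W\ge1/a-o_p(1)$.

Now fix $0<a<\sqrt{2\beta}$. For each unit vector $u$,
$$\mathbb P\Big[\max_{s\le T}|u'f_s|\le a\sqrt r\Big]\le\exp\big(-e^{(\beta-a^2/2-o(1))r}\big).$$
The unit sphere has a $1/r$-net with at most $(3r)^r$ points. Also, $\max_{s\le T}|f_s|\le r$ with probability tending to one. A union bound shows that, with probability tending to one, $\max_{s\le T}|u'f_s|\ge a\sqrt r-1$ for every unit $u$. By (2), $W\le1/a+o_p(1)$. Let $a\to\sqrt{2\beta}$ in both bounds. ∎

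### A Lemma on Randomly Ordered Sums

**Lemma A.1.** *Fix $x_1,\dots,x_n\in\mathbb R^r$ and arrange them in uniformly random order. Call $u$ admissible if $|u'\sum_{i\in I}x_i|\le2$ for every set $I$ of consecutive items in that order. Let*
$$Z=\sup\Big\{\sum_i(u'x_i)^2:\ u\text{ admissible}\Big\}.$$
*Then $\mathbb EZ\le Cr$ for an absolute constant $C$.*

**Proof.** Put $Q=\sum_ix_ix_i'$. The case $Q=0$ is trivial. Otherwise, restrict to the span of the $x_i$, so that $Q$ is positive definite. The plan is to dominate $Q$ by a constant times a sum of outer products of vectors on which every admissible $u$ is bounded, using $O(r)$ vectors on average.

*Step 1: Construction.* Set $\gamma=1/100$ and $G_0=\gamma Q/2$. Read the items in their random order, in rounds. In round $j$, give item $i$ the weight $x_i'G_{j-1}^{-1}x_i$.

If the unread items have total weight below one, stop and set $J=j-1$. Otherwise, read until the weight read in this round first reaches one. Let $z_j$ be the last item read. Let $I_j$ be the possibly empty set of the other items read in this round, and put $Q_j=\sum_{i\in I_j}x_ix_i'$. Then
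$$q_j:=\operatorname{tr}(G_{j-1}^{-1}Q_j)<1\le q_j+z_j'G_{j-1}^{-1}z_j.\tag{4}$$

Using fresh randomness, draw $K_j\sim\text{Binomial}(|I_j|,1/2)$. Let $B_j$ be the sum of the first $K_j$ items of $I_j$ minus the sum of its remaining items. Define
$$P_j=B_jB_j'+z_jz_j',\qquad G_j=G_{j-1}-\gamma Q_j+P_j.$$
By (4), $Q_j\preceq G_{j-1}$, so $G_j$ is positive definite. Each round reads at least one item, so $J\le n$.

*Step 2: Random signs.* Whether round $j$ takes place is determined by the earlier rounds. Condition on those rounds, on the set $I_j$, and on which item is $z_j$. Reordering $I_j$, or reordering the items after $z_j$, does not change where the round ends. These two orders therefore remain independent and uniform.

The first $K_j$ items of $I_j$ thus form a uniformly random subset of $I_j$. Conditionally, $B_j=\sum_{i\in I_j}\epsilon_ix_i$ with independent fair signs $\epsilon_i$. In particular, the conditional mean of $P_j$ is $Q_j+z_jz_j'$.

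Let $X_j=\operatorname{tr}(G_{j-1}^{-1}P_j)$. By (4), its conditional mean $\sigma$ is at least one. Its conditional variance is
$$2\sum_{i\ne k\in I_j}(x_i'G_{j-1}^{-1}x_k)^2\le2q_j^2\le2\sigma^2.$$
The Paley–Zygmund inequality shows that $X_j\ge1/2$ with conditional probability at least $1/12$.

*Step 3: The number of rounds.* Let $\tilde G=G_{j-1}-\gamma Q_j$. By (4), $\det\tilde G\ge(1-\gamma)\det G_{j-1}$. Since $\tilde G^{-1}\succeq G_{j-1}^{-1}$,
$$\det G_j\ge\big(1+\operatorname{tr}(\tilde G^{-1}P_j)\big)\det\tilde G\ge(1+X_j)(1-\gamma)\det G_{j-1}.$$
Each round therefore raises $\log\det G_j$, in conditional expectation, by at least
$$\tfrac1{12}\log1.5+\log0.99>\tfrac1{50}.$$
On the other hand, Step 2 gives
$$\mathbb EG_J\preceq G_0+\mathbb E\sum_{j\le J}(Q_j+z_jz_j')\preceq G_0+Q=201\,G_0.$$
Summing over rounds and using the concavity of $\log\det$,
$$\mathbb EJ/50\le\mathbb E\log\det G_J-\log\det G_0\le r\log201.\tag{5}$$

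*Step 4: Domination.* Let $Q_*$ be the sum of $x_ix_i'$ over the unread items. Their total weight is below one, so $Q_*\preceq G_J$. Since $Q=Q_*+\sum_{j\le J}(Q_j+z_jz_j')$,
$$0\preceq G_J-\gamma Q_*=-\frac\gamma2Q+\sum_{j\le J}\big(B_jB_j'+(1+\gamma)z_jz_j'\big).$$
An admissible $u$ has $|u'B_j|\le4$ and $|u'z_j|\le2$. Hence $u'Qu\le200\cdot21\,J$. Together with (5), this proves the lemma. ∎

### Proof of Theorem 3

*Upper bound.* Let $S=\sum_{t=2}^{T+1}\xi_t\xi_t'$ and $\ell=\xi_{T+1}'S^{+}\xi_{T+1}$, where $S^+$ is the pseudoinverse. The $T$ leverages $\xi_t'S^+\xi_t$ sum to the rank of $S$, so exchangeability gives $\mathbb E\ell\le r/T$. Let $Z$ be the supremum in Lemma A.1 for the ordered sequence $\xi_2,\dots,\xi_T$. Put $\eta=(1-\pi)/\pi$.

Suppose $\pi W\ge1$. By (3), some $u$ has $|u'f_s|\le1$ for $s\le T$ and $u'f_{T+1}=1/\pi$. This $u$ is admissible, and $u'\xi_{T+1}\ge\eta$. By Cauchy–Schwarz,
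$$\ell\ge\frac{(u'\xi_{T+1})^2}{u'Su}\ge\frac{\eta^2}{\eta^2+Z}.\tag{6}$$
Hence $\mathbb P[\pi W\ge1]\le\mathbb E[\ell(1+Z/\eta^2)]$.

An independent uniform permutation of $\xi_2,\dots,\xi_T$ changes neither $\ell$ nor the joint distribution of the increments. Applying Lemma A.1 conditionally on the increments gives $\mathbb E[\ell Z]\le Cr\,\mathbb E\ell$. The upper bound follows.

*Lower bound when $\pi^2r<120^2$.* Here and below, let $f_t=\xi_1+\dots+\xi_t$ with i.i.d. terms. Give each of $\min\{r,T+1\}$ coordinate vectors probability $1/(T+1)$, and put the remaining mass on zero. If $\xi_{T+1}$ is a coordinate vector that has not appeared before, then $W=\infty$. This has probability at least $e^{-1}\min\{1,r/(T+1)\}$. That suffices, because $r+\pi^2r^2\le(1+120^2)r$.

*Lower bound when $\pi^2r\ge120^2$.* I use two facts about a standard Gaussian vector $\zeta$ in a Euclidean space.

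- The probability that $\zeta$ lies in finitely many symmetric slabs is at least the product of their probabilities (Šidák, 1967).
- For a closed set $\mathcal K$, $\mathbb E\exp(\operatorname{dist}(\zeta,\mathcal K)^2/4)\le1/\mathbb P[\zeta\in\mathcal K]$ (Maurey, 1991).

Let $n=\lfloor r/128\rfloor$, and let $b\ge1$ be the largest power of two not exceeding $\pi^2r/120^2$. Let $\zeta_1,\dots,\zeta_{nb},\zeta$ be independent standard Gaussian vectors in $\mathbb R^r$. I claim that, with probability at least $1/2$, some $u$ satisfies
$$\max_{k\le nb}|u'(\zeta_1+\dots+\zeta_k)|\le22\sqrt{rb}\qquad\text{and}\qquad u'\zeta\ge3r/8.\tag{7}$$

For $0\le j\le\log_2b$, partition $\{1,\dots,nb\}$ into $n2^j$ intervals of length $b2^{-j}$, called level $j$. Write $S_I=\sum_{i\in I}\zeta_i$. Let $L$ be the orthogonal complement of the $n$ sums at level zero, and define
$$\mathcal K=\{u\in L:\ |u'S_I|\le(j+1)|S_I|\text{ for every }I\text{ at every level }j\ge1\}.$$
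Condition on $\zeta_1,\dots,\zeta_{nb}$. The projection $\bar\zeta$ of $\zeta$ onto $L$ is standard Gaussian in $L$. By Šidák's inequality,
$$\mathbb P[\bar\zeta\in\mathcal K]\ge\prod_{j\ge1}\big(1-e^{-(j+1)^2/2}\big)^{n2^j}\ge e^{-n}.$$

Consider three events.

- The distance from $\bar\zeta$ to $\mathcal K$ exceeds $\sqrt r/4$. By Maurey's inequality, this has probability at most $e^{n-r/64}\le e^{-r/128}$.
- The length $|\bar\zeta|$ is below $3\sqrt r/4$. Since $\dim L\ge127r/128$, Chebyshev's inequality bounds the probability by $12/r$.
- Some interval has $|S_I|>2\sqrt{r|I|}$. Gaussian concentration bounds the unconditional probability by $2nb\,e^{-r/2}\le r^2e^{-r/2}$.

Since $r\ge120^2$, none of these occurs with probability at least $1/2$. In that case let $u$ be the point of $\mathcal K$ nearest to $\bar\zeta$. Then
$$u'\zeta=u'\bar\zeta\ge|\bar\zeta|\big(|\bar\zeta|-\sqrt r/4\big)\ge3r/8.$$
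Each initial segment of $\{1,\dots,nb\}$ is a disjoint union of level-zero intervals and at most one interval from each higher level. Its sum therefore has inner product with $u$ at most
$$2\sqrt{rb}\sum_{j\ge1}(j+1)2^{-j/2}\le22\sqrt{rb}$$
in absolute value. This proves (7).

Now let each $\xi_t$ be standard Gaussian with probability $p=\min\{1,nb/(2T)\}$ and zero otherwise. By Markov's inequality and independence, the following event has probability at least $p/2$: at most $nb$ of $\xi_1,\dots,\xi_T$ are Gaussian, and $\xi_{T+1}$ is Gaussian.

Condition on which increments are Gaussian. Apply (7) to the pre-treatment Gaussian increments, adding independent ones if needed, with $\zeta=\xi_{T+1}$. With conditional probability at least $1/2$, equation (2) gives
$$W\ge\frac{3r/8}{22\sqrt{rb}}-1\ge\frac2\pi-1>\frac1\pi.$$
So $p_{\rm inc}\ge p/4$. In this range $nb$ is at least an absolute constant times $r+\pi^2r^2$, which completes the proof. ∎

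### Proof of Corollary 1

(i) By Theorem 1, there are $\mu_k\in\mathcal M$ with $|\mu_k|\to\infty$. All arise from the same observed distribution, so each is covered with probability at least $1-\alpha$ under that distribution. By the reverse Fatou lemma, infinitely many are covered with probability at least $1-\alpha$.

(ii) By Theorem 1(i), each $\mu\in\mathcal M$ satisfies $m=\kappa\mu$ for some $\kappa$ with $|\kappa-1|\le\pi W$. Every such $\kappa$ is positive. Both claims follow. ∎

### Proof of Theorem 4

The feasible $\lambda$ form a union of four polyhedra, one for each sign of $\mu$ and each direction of monotonicity. If $\mu$ is unbounded on one of them, that polyhedron has a recession direction along which $\mu$ changes. After rescaling, this gives a path $g_t=u'f_t$ with $g_{T+1}=1/\pi$, with $|g_s|\le1$ for $s\le T$, and with $g_1,\dots,g_T$ monotone.

*Exchangeable increments.* Monotonicity gives $\sum_{t=2}^T(u'\xi_t)^2\le(g_T-g_1)^2\le4$. So (6) holds with $4$ in place of $Z$. The probability is at most $(r/T)(1+4/\eta^2)\le5r/((1-\pi)^2T)$.

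*Exchangeable factors.* The claim is trivial for $T<6r$. Otherwise put $n=\lfloor T/3\rfloor\ge2r$, and consider the middle periods $n+1,\dots,T-n$.

Suppose $g$ is constant on these periods. Then $f_{T+1}$ lies outside the affine hull of their factors. In any finite family in $\mathbb R^r$, at most $r+1$ members lie outside the affine hull of the others. By exchangeability, this event has probability at most $3(r+1)/T$.

Suppose $g$ is not constant on these periods. Then some half-space contains the first $n$ pre-treatment factors and none of the last $n$. Half-spaces have VC dimension $r+1$, so by Sauer's lemma they cut out at most
$$\sum_{j\le r+1}\binom{2n}{j}\le2^{r+1}(3/2)^{2n}$$
subsets of these $2n$ periods. By exchangeability, each of the $\binom{2n}{n}\ge4^n/(2n+1)$ subsets of size $n$ is cut out with the same probability. That probability is therefore at most
$$(2n+1)\,2^{r+1}(9/16)^n\le2(2n+1)(0.8)^n,$$
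which is at most an absolute constant divided by $T$. Adding the two bounds completes the proof. ∎
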